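\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{Robustness of Near-Contractive Dynamics in Games:\\ A Proof by a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the update map of a game on a bounded domain is close to a contraction, play approaches a ball around the fixed point of that contraction. The main theorem of Arefizadeh, Arefizadeh, Etesami, and Bolouki (2023) bounds the radius of this ball, both for the map and for a uniform perturbation of it. It also covers the case in which an iterate of the map is a contraction and the perturbed map is Lipschitz. In this paper, we give a short, self-contained proof of the whole theorem with the same constants. We first record a classical inequality between two approximate orbits of a Lipschitz map, whose proof is a one-line induction. Both parts of the theorem then follow by choosing the map and the two orbits, with no series to sum. The argument also shows that each radius originally stated for one residue class of time steps holds for the entire path of play. Finally, we illustrate the method on Cournot duopoly games with linear price.
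\end{abstract}

\section{INTRODUCTION}\label{intro}

A deterministic rule by which players respond to the latest action profile defines a map of the action space, and the long-run outcome of the game is described by the iterates of that map. Since utilities are rarely known exactly, one would like to know how far this outcome can move when the map is perturbed. Arefizadeh, Arefizadeh, Etesami, and Bolouki \cite[Theorem~1]{AAEB} answer this question by comparing the dynamics with a contraction. Our objective is to prove their theorem by as elementary an argument as possible.

\subsection{Related Work}

Better response dynamics converge in finite potential games \cite{MS}, and the paper \cite{COP} describes the limiting behavior of several dynamics in games that are close to potential games. The work \cite{AAEB} measures closeness between update maps instead. Its proof rests on three lemmas: a description of the limit superior, a bound on convolution sums obtained from Chebyshev's sum inequality and Ces\`aro means, and a construction of contractions by projection in a function space. These are followed by several recursions that compare the dynamics with each other and with the moving orbit of a contraction.

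We know of no other published proof of the whole theorem, but a shorter one can be assembled from the theory of inexact iterations. That theory includes Ostrowski's stability theorem \cite{Ost}, its extension \cite{Jac}, and the error bounds of approximate dynamic programming \cite[Chapter~2]{Ber}. A recent account is \cite[Lemma~7.2, Theorem~7.5, Corollary~7.7]{GSMM}. There, one bounds the distance to the fixed point over one step, unrolls the recursion into a weighted sum, and evaluates a geometric series. For bounded orbits, a familiar shortcut is to take the limit superior in the one-step bound. Either method gives the first two of the four radii in the theorem. However, the resulting bound concerns only a contraction and its fixed point. The third radius therefore needs a further step through the fixed point, and the fourth needs a separate recursion for a map that need not contract.

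The inequality that we use instead is also classical, and we do not claim it as new. It is the discrete form of the Gronwall-type ``fundamental inequality'' for two approximate solutions of a differential equation \cite[Chapter~4]{HW}. For a contraction and two constant sequences, it is the inequality on which Palais \cite{Pal} based his proof of Banach's theorem. We prove it by the usual device of subtracting the equilibrium of an affine recursion.

\subsection{Contributions}

Our contribution is to reduce the whole theorem to that one inequality. Two features make this possible: both orbits may be inexact, and the Lipschitz constant may exceed one. They absorb, respectively, the further step and the separate recursion mentioned above. The results can be summarized as follows:
\begin{itemize}
\item A proof of both parts of \cite[Theorem~1]{AAEB}, in its setting of a bounded domain, that contains one induction and no sums (Lemma~\ref{lem} and Theorem~\ref{main}). The first part is proved for every approximating contraction.
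\item Two strengthenings that cost nothing extra. In the first part, the third radius bounds the asymptotic distance between the two paths of play even if neither converges. In the second part, each radius applies to the entire perturbed path.
\item One-dimensional examples in which the radii are attained (Proposition~\ref{sharp}).
\end{itemize}

\subsection{Organization}

Section~\ref{notions} fixes the terminology, and Section~\ref{problem} describes the problem. Section~\ref{results} contains the complete proof. Section~\ref{cournot} treats Cournot duopoly games, and Section~\ref{conclusion} concludes. The examples of equality are given in Appendix~I.

\section{Notions and Terminology}\label{notions}

Action profiles of $N$ players are points of a nonempty bounded set $D\subset\mathbb{R}^N$. Boundedness is a standing assumption of \cite[Section~2]{AAEB}, where $D$ is a bounded disk. We write $\|\cdot\|$ for the Euclidean norm, and $N_R(\zeta)$ and $N_R[\zeta]$ for the open and closed balls of radius $R$ about $\zeta$. The $n$-th iterate of a map $F$ is $F^n$, and $F^0$ is the identity. For scalars, we set $0^0=1$.

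A sequence \emph{converges to a set} if its distance from the set tends to zero. Thus $\{p_n\}$ converges to $N_R[\zeta]$ exactly when $\limsup_n\|p_n-\zeta\|\le R$. For $R>0$, this is the same as convergence to $N_R(\zeta)$.

\begin{definition}{\normalfont(Lipschitz and Contractive Mappings)}
A map $F$ has \emph{Lipschitz constant} $L\ge0$ if $\|F(p)-F(q)\|\le L\|p-q\|$ for all $p,q$ in its domain. It is \emph{contractive} if this holds with some $L<1$.
\end{definition}

If $D$ is not closed, we extend a contractive map $C:D\to D$ by continuity to the closure of $D$, which preserves its Lipschitz constant. A contractive self-map of a nonempty closed subset of $\mathbb{R}^N$ has a unique fixed point by Banach's theorem. This fact serves only to give meaning to ``the fixed point of $C$'' in the statement below.

\begin{definition}{\normalfont(Approximate Orbit)}
For $\alpha\ge0$, a sequence $\{p_n\}_{n\ge0}$ in the domain of $F$ is an \emph{$\alpha$-orbit} of $F$ if $\|p_{n+1}-F(p_n)\|\le\alpha$ for all $n\ge0$.
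\end{definition}

In particular, a fixed point of $F$, viewed as a constant sequence, is a $0$-orbit of $F$.

\section{Problem Formulation}\label{problem}

Let $Z:D\to D$ be the update map of an original game and $K:D\to D$ that of a perturbed game. Neither map is assumed to be continuous. We suppose that, for some $\delta_1\ge0$,
\begin{equation}\label{close}
\|K(x)-Z(x)\|\le\delta_1\qquad\forall x\in D.
\end{equation}
An initial profile $x_0\in D$ generates the two paths of play
\begin{equation}\label{paths}
x_n=K^n(x_0),\qquad y_n=Z^n(x_0).
\end{equation}
The problem is to find balls to which these paths converge when $Z$ is close to a contraction, or when some iterate of $Z$ is a contraction.

\section{Main Results for Dynamics in Games}\label{results}

We begin with the comparison inequality. The number $R$ in it may be negative when $L>1$, and we will use that case too.

\begin{lemma}\label{lem}
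Let $F$ have Lipschitz constant $L\ne1$. Let $\{p_n\}$ be an $\alpha$-orbit and $\{q_n\}$ a $\beta$-orbit of $F$, and put $R=(\alpha+\beta)/(1-L)$. Then
\begin{equation}\label{compare}
\|p_n-q_n\|-R\le L^n\big(\|p_0-q_0\|-R\big)\qquad\forall n\ge0.
\end{equation}
In particular, $\limsup_n\|p_n-q_n\|\le R$ if $L<1$.
\end{lemma}

\begin{proof}
The triangle inequality through $F(p_n)$ and $F(q_n)$ gives
\[
\|p_{n+1}-q_{n+1}\|-R\le\alpha+L\|p_n-q_n\|+\beta-R=L\big(\|p_n-q_n\|-R\big).
\]
Since $L\ge0$, \eqref{compare} follows by induction.
\end{proof}

We can now prove \cite[Theorem~1]{AAEB}, in a slightly stronger form.

\begin{thm}\label{main}
Let $D\subset\mathbb{R}^N$ be bounded, let $Z,K:D\to D$ satisfy \eqref{close}, and let $x_n,y_n$ be given by \eqref{paths}.
\begin{enumerate}
\item Suppose that $x_n$ and $y_n$ lie in a set $D'\subseteq D$ for all $n\ge T$. There exist a contractive map $C:D\to D$ and a number $\delta_2>0$ such that
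\begin{equation}\label{proxy}
\|Z(x)-C(x)\|\le\delta_2\qquad\forall x\in D'.
\end{equation}
Moreover, let $C:D\to D$ be \emph{any} contractive map satisfying \eqref{proxy} for some $\delta_2\ge0$, with Lipschitz constant $L_C<1$ and fixed point $x^*$. Then
\begin{align}
\limsup_n\|y_n-x^*\|&\le\frac{\delta_2}{1-L_C},\label{a}\\
\limsup_n\|x_n-x^*\|&\le\frac{\delta_1+\delta_2}{1-L_C},\label{b}\\
\limsup_n\|x_n-y_n\|&\le\frac{\delta_1+2\delta_2}{1-L_C}.\label{c}
\end{align}
In particular, if $y_n\to\tilde x$, then $x_n$ converges to the ball of radius $(\delta_1+2\delta_2)/(1-L_C)$ about $\tilde x$.

\item Suppose that, for some $m\ge1$, the map $Z^m$ has Lipschitz constant $L_C<1$ and a fixed point $\tilde x\in D$, and that $K$ has Lipschitz constant $L_K$. Put $\sigma=(1-L_K^m)/(1-L_K)$, read as $m$ if $L_K=1$. Then, for every integer $0\le r<m$ and every Lipschitz constant $L_{K^r}$ of $K^r$,
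\begin{equation}\label{d}
\limsup_n\|x_n-\tilde x\|\le R_r:=L_{K^r}\frac{\sigma\delta_1}{1-L_C}+\|K^r(\tilde x)-\tilde x\|.
\end{equation}
In particular, $K^{mn+r}(x_0)$ converges to $N_{R_r}[\tilde x]$.
\end{enumerate}
\end{thm}

\begin{proof}
1) For existence, take the constant map $C\equiv x_0$ and any $\delta_2>\operatorname{diam}D$. Now let $C$ be any contractive map satisfying \eqref{proxy}. By \eqref{close} and \eqref{proxy}, we have three approximate orbits of $C$:
\begin{center}
\begin{tabular}{lccc}
\toprule
sequence & $\{x^*\}$ & $\{y_{T+n}\}$ & $\{x_{T+n}\}$\\
\midrule
error per step & $0$ & $\delta_2$ & $\delta_1+\delta_2$\\
\bottomrule
\end{tabular}
\end{center}
Lemma~\ref{lem}, applied to each of the three pairs, gives \eqref{a}, \eqref{b}, and \eqref{c}.

2) For any $x\in D$, the sequences $\{K^n(x)\}$ and $\{Z^n(x)\}$ are a $0$-orbit and a $\delta_1$-orbit of $K$ with the same initial point. Hence \eqref{compare}, with $F=K$ and $n=m$, reads
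\[
\|K^m(x)-Z^m(x)\|\le(1-L_K^m)\frac{\delta_1}{1-L_K}=\sigma\delta_1.
\]
(If $L_K=1$, use any Lipschitz constant $L>1$ and let $L\downarrow1$.) Thus each of the subsequences $\{x_{mn+j}\}_{n\ge0}$, $0\le j<m$, is a $\sigma\delta_1$-orbit of $Z^m$. Comparing these $m$ subsequences with the $0$-orbit $\{\tilde x\}$ by Lemma~\ref{lem}, we get $\limsup_n\|x_n-\tilde x\|\le\sigma\delta_1/(1-L_C)$. Since $x_{n+r}=K^r(x_n)$, we also have
\[
\|x_{n+r}-\tilde x\|\le L_{K^r}\|x_n-\tilde x\|+\|K^r(\tilde x)-\tilde x\|,
\]
and \eqref{d} follows.
\end{proof}

The intermediate bound on $K^m-Z^m$ and the final use of $K^r$ are as in \cite{AAEB}, and a constant choice of $C$ is implicit in \cite[Remark~1]{AAEB}. The difference is that all the recursions of that proof are now replaced by Lemma~\ref{lem}.

\begin{rem}
The hypothesis $Z^{mn}(x_0)\to\tilde x$ in the second part of \cite[Theorem~1]{AAEB} holds automatically, so we have omitted it. For the entire perturbed path, \cite{AAEB} deduces the radius $\max_{0<r<m}R_r$, whereas \eqref{d} gives $\min_{0\le r<m}R_r$. In the first part, any increase of $\delta_2$ preserves \eqref{proxy} and makes \eqref{a}--\eqref{c} strict. Hence $\delta_2$ can also be chosen so that the paths eventually lie inside the corresponding open balls.
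\end{rem}

\begin{rem}
Boundedness of $D$ is used only for the existence of $C$ and $\delta_2$, and the bounds \eqref{a}--\eqref{d} hold without it. If $D$ is unbounded and $D'$ is bounded, such a pair exists if and only if $Z(D')$ is bounded. Indeed, a contraction is bounded on $D'$, and conversely a constant map works whenever $Z(D')$ is bounded.
\end{rem}

The following proposition, proved in Appendix~I, shows that the radii can be attained.

\begin{prop}\label{sharp}
Let $0\le L<1$, $\delta_1,\delta_2>0$, and $m\ge1$.
\begin{enumerate}
\item There is an instance of the first part of Theorem~\ref{main} on an interval, with $L_C=L$, in which $y_n$ converges and \eqref{a}--\eqref{c} are all equalities.
\item There is an instance of the second part on an interval, with $L_K=L$ and $L_C=L^m$, in which \eqref{d} is an equality for every $0\le r<m$, with $L_{K^r}=L^r$.
\end{enumerate}
\end{prop}

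\section{Application to Cournot Duopoly Games}\label{cournot}

We now revisit the example of \cite[Section~5]{AAEB} in its linear-price form. Two firms choose quantities $a=(a_1,a_2)\in D=[0,d]^2$, and firm $i$, with marginal cost $c_i\in[0,d]$, earns
\[
u_i(a)=a_i(d-a_1-a_2-c_i)=b_i^2-(a_i-b_i)^2,\qquad b_i=\frac{d-c_i-a_j}{2},\quad j\ne i.
\]
The simultaneous best response map is given by $Z_i(a)=\max\{0,b_i\}$. It has Lipschitz constant $1/2$, and its fixed point $\tilde x$ is the Nash equilibrium.

Let the perturbed utilities be $u_i+\Delta u_i$, where $\Delta u_i$ has Lipschitz constant $\ell_i$ in the variable $a_i$, and let $K$ be any simultaneous best response map for them. We claim that $k=K_i(a)$ and $z=Z_i(a)$ satisfy $|k-z|\le\ell_i/2$. Suppose $k\ne z$. As $z$ is the point of $[0,d]$ nearest to $b_i$, it lies between $k$ and $b_i$. Moving from $k$ toward $z$ by a small $t>0$ therefore raises $u_i$ by at least $2t|k-z|-t^2$, while it lowers $\Delta u_i$ by at most $\ell_it$. Optimality of $k$ gives $2|k-z|-t\le\ell_i$, and the claim follows as $t\downarrow0$.

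Put $\ell=\sqrt{\ell_1^2+\ell_2^2}$. By the claim, $\{x_n\}$ is an $(\ell/2)$-orbit of $Z$, so Lemma~\ref{lem} yields
\[
\|x_n-\tilde x\|\le\ell+2^{-n}\big(\|x_0-\tilde x\|-\ell\big)\qquad\forall n\ge0.
\]
Thus perturbed play converges to $N_\ell[\tilde x]$ at a geometric rate. The radius given in \cite{AAEB} is $2\ell$. The factor of two is gained in the estimate of $\delta_1$, and not in the theorem itself.

\section{Conclusion}\label{conclusion}

We derived the main theorem of \cite{AAEB} from one classical comparison between two approximate orbits. The three radii of its first part correspond to the three pairs among three approximate orbits of a contraction. The second part uses the same comparison twice, first for the Lipschitz map $K$ and then for the contraction $Z^m$. The comparison also gives a finite-time bound for Cournot duopoly games with linear price and Lipschitz perturbations of the utilities.

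\appendix
\section{Appendix I}

\begin{proof}[Proof of Proposition~\ref{sharp}]
1) Let $b=(\delta_1+\delta_2)/(1-L)$, $D=D'=[-b,b]$, and $C(x)=Lx$, so that $x^*=0$. Define
\[
Z(x)=\begin{cases}
Lx+\delta_2, & x>0,\\
-\tfrac12\min\{\delta_1,\delta_2\}, & x=0,\\
Lx-\delta_2, & x<0,
\end{cases}
\qquad K(x)=Z(x)+\delta_1.
\]
Both maps are bounded in absolute value by $Lb+\delta_1+\delta_2=b$, so they map $D$ to itself. They also satisfy \eqref{close} and \eqref{proxy}. Starting from $x_0=0$, we have $y_1<0<x_1$, and these signs persist. For $n\ge1$, therefore,
\[
y_{n+1}=Ly_n-\delta_2,\qquad x_{n+1}=Lx_n+\delta_1+\delta_2.
\]
Hence $y_n\to-\delta_2/(1-L)$ and $x_n\to b$, which gives equality in \eqref{a}--\eqref{c}.

2) Let $b=\delta_1/(1-L)$, $D=[-b,b]$, $Z(x)=Lx$, and $K(x)=Lx+\delta_1$. Then $\tilde x=0$, $\sigma\delta_1/(1-L^m)=b$, and $K^r(0)=(1-L^r)b$. Consequently,
\[
R_r=L^rb+(1-L^r)b=b=\lim_n x_n.\qedhere
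\]
\end{proof}

\end{document}
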